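# The Equivalence of Bagging With and Without Replacement for CART Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

The resamples used in bagging can be drawn with or without replacement. Buja and Stuetzle found that for U-statistics the two modes agree to second order when $N/M_{with}=N/M_{w/o}-1$, and they suggested from simulations with trees that this equivalence is universal. We examine the conjecture for greedy CART trees and random forests, grown with a depth limit and a minimum impurity decrease. We assume noisy responses, but neither a smooth regression function nor unique best splits. Our findings are these:

- If the predictors have a density bounded above and below, the equivalence holds up to depth $c\log N$, and it holds *tree by tree*. The resamples can be coupled so that, with high probability, the two trees have the same shape and their predictions differ by at most $N^{-1+\zeta}$. Here $\zeta>0$ is arbitrary and $c$ depends on it.
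- For arbitrary continuous predictors, the same is true up to depth $\theta\log_2\log N$, for every $\theta<1$.
- For every $\theta>1$ it is false: the expectations of the two bagged predictors can differ by a constant. Universality therefore ends at depth $\log_2\log N$.

## 1 Introduction

Bagging (Breiman 1996) and random forests (Breiman 2001) average CART trees (Breiman *et al.* 1984) grown on bootstrap samples. Much of the theory, such as Scornet, Biau and Vert (2015), uses subsamples drawn without replacement instead. Biau and Scornet (2016) describe the role of the bootstrap in forests as poorly understood. One would like to know whether the mode of resampling matters at all.

Friedman and Hall (2007) observed that the bootstrap and half-sampling act alike on smooth estimators. Buja and Stuetzle (2000) showed that the second order effect of bagging on a U-statistic depends on one number $g$, equal to $N/M$ with replacement and to $N/M-1$ without. In the published version (2006) they add simulations with CART and write that "the equivalence seems to be universal."

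Later work leaves the question open for trees. The limit theorem of Præstgaard and Wellner (1993) matches resampling schemes to first order, but a tree is not a differentiable functional. Bühlmann and Yu (2002) analyze the cube-root behavior of a split. Bladt and Lemvig (2026) prove consistency of honest forests under both modes, which does not compare the modes on the scale of their errors. There is also reason for doubt. Bagged nearest neighbors are governed by the probability that an observation enters the resample (Hall and Samworth 2005), which pairs the bootstrap with subsamples of size $0.632N$ rather than $N/2$.

We prove the conjecture for trees of logarithmic depth when the predictors have a density, and we find the depth at which it stops being universal. To our knowledge, neither a proof nor a counterexample was available for recursively grown CART trees with large leaves.

The positive results use two tools. The first is a coupling of the resamples in the spirit of Komlós, Major and Tusnády (1975). The multivariate bounds of Rio (1994) and Cattaneo and Yu (2024) lose a power of $N$, so we derive what we need by adapting the interpolation method of Bonis (2020) and Fang and Koike (2022). The second is a bound on near-ties between splits. For a single Gaussian maximization such bounds are given by Belloni, Fang and Shen (2024). We use the familiar device of translating the noise; the difficulty is that each node has itself been selected by the same noise.

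## 2 Resampling for Trees

Let $(X_i,Y_i)$, $i=1,\dots,N$, be i.i.d., where $X_i\in\mathbb R^d$ has a law $P$ with continuous marginals. Given $X=x$, the response has a density $\exp(-\psi_x)$ with $\psi_x\in C^2(\mathbb R)$ and

$$\psi_x''\le K,\qquad \mathbf E\,[\,e^{|Y|/K}\mid X=x\,]\le 2. \tag{1}$$

An example is any bounded regression function plus Gaussian or logistic noise. The distribution may change with $N$.

Fix $g>0$, and let $M_{with}$ and $M_{w/o}$ be the integers nearest to $N/g$ and $N/(1+g)$. The case $g=1$ compares the bootstrap with half-sampling. If observation $i$ occurs $W_i$ times in a resample of size $M$, its weight is $w_i=NW_i/M$. We write $w(Q)=\sum_{X_i\in Q}w_i$, and $\bar Y_Q$ for the weighted mean response in $Q$.

Each node of a tree is a box $R$ and is offered a nonempty set of coordinates. These sets are i.i.d. across nodes and independent of everything else. Offering all coordinates gives bagged CART. A *cut* is a set $A=R\cap\{x_k\le s\}$ or $A=R\cap\{x_k>s\}$, with $k$ offered, such that $A$ and $R\setminus A$ have positive weight. Its size and score are

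$$n_A=\frac{w(A)\,w(R\setminus A)}{w(R)},\qquad s_A=\sqrt{n_A}\,(\bar Y_A-\bar Y_{R\setminus A}).$$

Thus $s_A^2$ is the decrease in the residual sum of squares. A node of depth less than $D$ is split at a cut of maximal score, provided $s_A^2\ge\lambda N$. Any rule may choose among cuts that divide the resample identically. A leaf $R$ predicts $\bar Y_R$. We assume $\lambda\ge N^{-1/2}$, and impose no honesty or balance condition.

The resulting trees are $T^{with}$ and $T^{w/o}$. Their conditional expectations given the data are the bagged predictors $f^{with}$ and $f^{w/o}$. A *coupling* constructs both trees on the same data, each with its correct conditional law.

**Definition:** Two trees are *$r$-close* if they have the same shape and any two corresponding leaves $R,R'$, with predictions $t,t'$, satisfy

$$N\,P(R\triangle R')\le r,\qquad |t-t'|\le \frac{r}{N\,P(R)}.$$

Roughly, they differ by $r$ observations per leaf.

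**Notation:** We put $L=\log N$ and $\nu=NP$. Positive constants $c,C$ may change from line to line and depend only on fixed parameters such as $d,g,K$. All statements are for sufficiently large $N$.

## 3 Predictors with a Density

**Proposition 1:** *Let $P$ have a density on $[0,1]^d$ with values in $[1/K,K]$. Let $1\le D\le L$ and $N^{-1/40}\le\delta\le1$. There is a coupling under which, with probability at least $1-C^DL\delta$, the trees $T^{with}$ and $T^{w/o}$ are $r$-close with $r=L^C\delta^{-4}$.*

The proof is in Appendices A1–A4.

At fixed depth, the choice $\delta=L^{-2}$ shows that corresponding leaves differ by a polylogarithmic number of observations. By comparison, a split point in a smooth model fluctuates over about $N^{2/3}$ observations. If several distant splits are nearly tied, the two resamples make the same choice among them.

The value of $g$ has to match. Even an unsplit tree, the resample mean, is conditionally asymptotically normal with variance $g\,\mathrm{Var}(Y)/N$. Different values of $g$ thus force a discrepancy of order $N^{-1/2}$.

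## 4 Variance, Bias, and Mean Squared Error

Let $X\sim P$ be a test point. Let $\sigma^{with}(x)$ and $\sigma^{w/o}(x)$ be the standard deviations of the tree predictions at $x$, given the data.

**Corollary 2:** *Let $P$ be as in Proposition 1. For every $\zeta>0$ there is $c>0$ such that the following hold for $D\le c\log N$.*

*(a) Two forests with the same number of trees, at most $N^c$, can be coupled so that their predictions at $X$ differ by at most $N^{-1+\zeta}$, with probability at least $1-N^{-c}$.*

*(b) With probability at least $1-N^{-c}$,*
$$|f^{with}(X)-f^{w/o}(X)|\le 2N^{-1+\zeta}+N^{-c}\big(\sigma^{with}(X)+\sigma^{w/o}(X)\big).$$

*(c) The integrated variances, squared biases and mean squared errors of $f^{with}$ and $f^{w/o}$ differ by at most $N^{-c}$.*

*Proof.* Assume $\zeta\le1/5$, and take $\delta=N^{-\zeta/10}$ and $t=N^{-1+\zeta}$. For $r$-close trees, $X$ falls into non-corresponding leaves with probability at most $2^Dr/N$. Elsewhere the absolute difference of the trees integrates to at most $2^Dr/N$. For small $c$, Markov's inequality gives

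$$q:=\Pr\big(|T^{with}(X)-T^{w/o}(X)|>t\big)\le N^{-\zeta/20}.$$

Conditionally independent copies of the coupling and a union bound give (a).

Let $q^*$ be the same probability given the data and $X$, so that $\Pr(q^*>\sqrt q)\le\sqrt q$. By Cauchy–Schwarz, $\Delta=|f^{with}(X)-f^{w/o}(X)|$ satisfies $\Delta\le t+\sqrt{q^*}\,(\sigma^{with}+\sigma^{w/o}+\Delta)$. This gives (b).

Trees are bounded by $\max_i|Y_i|$, whose $L^4$ norm is at most $CL$. Hence $\mathbf E\Delta^2\le t^2+CL^2\sqrt q$, and Cauchy–Schwarz gives (c). ∎

## 5 Arbitrary Predictors

Without bounds on the density, the few observations on which two trees disagree may lie exactly where the next split is decided. Since $r$ observations can outweigh the noise of nearly $r^2$ others, the disagreement may be squared at each level. Nothing worse can happen.

**Proposition 3:** *Let $0<\theta<1$ and $D\le\theta\log_2\log N$. For every distribution of Section 2 there is a coupling under which, with probability at least $1-\exp(-L^{(1-\theta)/2})$, the two trees are $r$-close with*
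$$r=\exp\big(CL^{(1+\theta)/2}\big)=N^{o(1)}.$$

The proof is also in Appendices A1–A4. By the argument for Corollary 2(c), variance, squared bias and MSE then agree to within any power of $1/\log N$, uniformly over all these distributions.

## 6 An Example

Repeated squaring turns a constant into a power of $N$ in about $\log_2\log N$ steps. CART can actually do this.

**Proposition 4:** *Let $\theta>1$, $D=\lceil\theta\log_2\log N\rceil$, $\lambda=N^{-1/2}$ and $d=2$, with both coordinates offered. There are $K,c>0$ and, for each large $N$, a law $P$ with a density and a function $|\mu|\le K$ such that, for $Y=\mu(X)$ plus standard Gaussian noise,*
$$\int\big|\mathbf E f^{with}(x)-\mathbf E f^{w/o}(x)\big|\,dP(x)\ \ge\ c .$$

We give the construction here and verify it in Appendix A5.

Put $J=D-1$. Halve the unit square repeatedly, alternating between the coordinates. This gives cells $R_v$ at levels $j=0,1,\dots$, each divided by its *midline* into a lower and an upper half. Let $H_j$ be $-1$ on the lower and $+1$ on the upper halves of the cells of level $j$. Put

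$$\mu_0=\sum_{j<J}\alpha_jH_j+H_{J-1}H_{J+2},\qquad \alpha_j=4^{-j-1},$$

and let $\mu_v$ be the average of $\mu_0$ over $R_v$. The sum makes CART follow the midlines. The last term is invisible until level $J$, where it creates two tied splits in every cell.

Choose a large constant $b$. For $j\ge-1$ let $r_j=b^{\gamma^{j+1}}$, with $\gamma$ determined by $r_{J-1}=N^{0.6}$. Then $\gamma\to2^{1/\theta}\in(1,2)$. Add the following clusters, each uniform on a square of side $\xi=N^{-2}$, where $K_0=2b/g$.

| Cluster | Center | $\nu$-mass | Value of $\mu$ |
|---|---|---|---|
| $U_v^+$, level $j<J$ | center of $R_v$ | $r_j$ | $\mu_v+1$ |
| $U_v^-$, level $j<J$ | $5/6$ along the midline, moved by $\xi$ into the upper half | $r_j+r_{j-1}/2$ | $\mu_v-1$ |
| $U_v^-$, level $J$ | center of $R_v$ | $r_{J-1}/2$ | $\mu_v-1$ |
| seed | $1/3$ along the root's midline | $1$ | $1+K_0$ |

The remaining probability is uniform on the unit square, and $\mu=\mu_0$ outside the clusters.

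The presence of a seed observation in the resample decides which child inherits the root's clusters. These decide where the next, much larger clusters go, and so on. In the end a single observation determines the last split in every cell.

## 7 Conclusions

For predictors with a density, the correspondence of Buja and Stuetzle holds for CART in a stronger form than conjectured: no averaging is needed. For the trees considered here, the counterpart of the bootstrap is the half-sample, and not the subsample of size $0.632N$ that is a common software default.

The correspondence is universal below depth $\log_2\log N$ and not above it. A deeper tree can detect whether one observation was drawn, although its leaves are enormous.

Some cases remain open. The constant $c$ in Corollary 2 is small, so fully grown trees are not covered. The dimension is fixed, and (1) excludes discrete responses. The example varies with $N$, so it shows that the uniform statement of Proposition 3 is sharp but does not decide what happens for a fixed distribution.

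## Appendix

### A1. Fluctuations of Box Sums

For independent centered Euclidean vectors $\xi_i$ and $p\ge2$, Rosenthal's inequality (see Pinelis 1994) states

$$\Big\|\sum\xi_i\Big\|_p\le Cp\Big[\Big(\sum\mathbf E|\xi_i|^2\Big)^{1/2}+\Big(\sum\mathbf E|\xi_i|^p\Big)^{1/p}\Big].$$

Applied to $M$ independent draws, it gives, for fixed vectors $v_i$,

$$\Big\|\sum(w_i-1)v_i\Big\|_p\le Cp\Big(\sum|v_i|^2\Big)^{1/2}. \tag{2}$$

This also holds without replacement, since that mode can only lower the expectation of a convex function of the sample sum (Hoeffding 1963). In particular $\|w_i\|_p\le Cp$.

**Lemma 5:** *Let $Z$ be a box and $n\ge\max(2,\nu(Z))$, and let $\mu(x)=\mathbf E[Y\mid X=x]$. In either mode, with probability at least $1-n^{-2}$, all boxes $Q\subset Z$ satisfy*
$$|w(Q)-\nu(Q)|+\Big|\sum_{X_i\in Q}w_iY_i-\int_Q\mu\,d\nu\Big|\le C(\log n)^3\sqrt{1+\nu(Q)}.$$

*Proof.* Fix $Q$ and let $\phi(y)$ be $1$, $y$ or $|y|$. Condition on the weights, which sum to $N$, and apply Rosenthal's inequality. By (1) and $\|w_i\|_p\le Cp$, the centered version of $\sum w_i\phi(Y_i)1_Q(X_i)$ has $L^p$ norm at most $Cp^3\sqrt{1+\nu(Q)}$.

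Divide $Z$ in each coordinate into $\lceil n\rceil$ slices of $\nu$-mass at most one. Markov's inequality with $p=C\log n$ and a union bound handle all boxes of the resulting grid. Any other box differs from a grid box within $2d$ slices, on each of which $\sum w_i(1+|Y_i|)\le Cp^3$. ∎

### A2. Coupling of Resampling Coefficients

**Lemma 6:** *Fix data with $|Y_i|\le CL$. The weights $w$ and $w'$ of the two modes can be coupled so that, with probability at least $1-N^{-2}$, all boxes $Q$ satisfy*
$$|w(Q)-w'(Q)|+\Big|\sum_{X_i\in Q}(w_i-w_i')Y_i\Big|\le L^C.$$

*Proof.* Let $a_i$ be Euclidean vectors with $|a_i|\le1$ and $\sum a_i=0$, and put $S=\sum w_ia_i$. In either mode,
$$\Sigma=\mathrm{Cov}(S)=g_N\sum a_ia_i^T,\qquad g_N=g+O(1/N).$$
Let $L\le p\le CL$. We claim that $S$ can be coupled with $Z\sim\mathcal N(0,\Sigma)$ so that

$$\|e\cdot(S-Z)\|_p\le CL^4\quad\text{for every unit vector } e. \tag{3}$$

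*An exchangeable pair.* Replace a uniformly chosen member $i$ of the resample by a uniform index $j$. Without replacement, do nothing if $j$ is already present. This move is reversible. Put $b_{ij}=(N/M)(a_j-a_i)$, and $\chi_{ij}=W_i$ or $W_i(1-W_j)$ according to the mode. Then $\sum\chi_{ij}b_{ij}=-NS$, so reversibility gives

$$\mathbf E[S\cdot\nabla F(S)]=\frac1{2N}\mathbf E\sum_{i,j}\chi_{ij}\,b_{ij}\cdot\big(\nabla F(S+b_{ij})-\nabla F(S)\big). \tag{4}$$

In particular $\hat\Sigma=(2N)^{-1}\sum\chi_{ij}b_{ij}b_{ij}^T$ has mean $\Sigma$. Expanding the products shows that $(2N)^{-1}\sum b_{ij}b_{ij}^T\preceq C\Sigma$ and

$$\hat\Sigma=\text{constant}+c_1\sum w_ia_ia_i^T+c_2SS^T/N,\qquad |c_1|,|c_2|\le C. \tag{5}$$

*Interpolation.* Let $G$ be an independent standard Gaussian vector, let $\beta$ be a large constant times $\sqrt p$, and set
$$\Gamma_t=t\Sigma+\beta^2I,\qquad S_t=\sqrt{1-t}\,S+\Gamma_t^{1/2}G.$$
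For $F$ smooth with compact support, its Gaussian average is entire. So (4) and Taylor expansion give

$$\frac d{dt}\mathbf EF(S_t)=-\frac1{4N}\sum_{k\ge1}\frac{(1-t)^{(k-1)/2}}{k!}\sum_{i,j}\mathbf E\big[\chi_{ij}^{(k)}\,\partial_{b_{ij}}^{k+1}F(S_t)\big],$$

where $\chi^{(1)}=\chi-\mathbf E\chi$ and $\chi^{(k)}=\chi$ for $k\ge2$.

Let $\Pi_0$ be the spectral projection of $\Sigma$ for $[0,1]$, and $\Pi_\ell$ the one for $(4^{\ell-1},4^\ell]$. Only $\ell\le CL$ occur. With $Q=u\Pi_\ell+\sum_{\ell'>\ell}\Pi_{\ell'}$, telescoping gives

$$\partial_b^{k+1}=(k+1)\sum_\ell\int_0^1\partial_{\Pi_\ell b}\,\partial_{Qb}^k\,du.$$

Remove the derivatives $\partial_{Qb}^k$ by Gaussian integration by parts. The result is $\frac d{dt}\mathbf EF(S_t)=\mathbf E[V_t\cdot\nabla F(S_t)]$, where

$$e\cdot V_t=-\frac12\sum_{k\ge1}\frac{(k+1)(1-t)^{(k-1)/2}}{k!}\sum_\ell\int_0^1I_k(\Theta_k)\,du,$$

$$\Theta_k=\frac1{2N}\sum_{i,j}\chi_{ij}^{(k)}\,(e\cdot\Pi_\ell b_{ij})\,z_{ij}^{\otimes k},\qquad z_{ij}=\Gamma_t^{-1/2}Qb_{ij}.$$

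Here $I_k(\Theta)$ is the Hermite polynomial of degree $k$ in $G$ with coefficient tensor $\Theta$. For fixed $\Theta$, Gaussian hypercontractivity gives $\|I_k(\Theta)\|_p\le p^{k/2}\sqrt{k!}\,|\Theta|$, with $|\cdot|$ the Hilbert–Schmidt norm.

*Bounds.* Put $\tau_\ell^2=t4^\ell+\beta^2$. Then

$$|z_{ij}|\le \frac C{\tau_\ell},\qquad \frac1{2N}\sum z_{ij}z_{ij}^T\preceq \frac CtI,\qquad \frac1{2N}\sum(e\cdot\Pi_\ell b_{ij})^2\le C4^\ell.$$

For $k\ge2$, the inequality $|\sum z_x\otimes y_x|^2\le\|\sum z_xz_x^T\|_{op}\sum|y_x|^2$ yields

$$|\Theta_k|\le C\max_iW_i\cdot t^{-1/2}\,(2^\ell/\tau_\ell)\,(C/\beta)^{k-2},$$

and $\|\max_iW_i\|_p\le Cp$.

For $k=1$ we have $\Theta_1=\Gamma_t^{-1/2}Q(\hat\Sigma-\Sigma)\Pi_\ell e$. Apply (2) to the linear term of (5). For the quadratic term use $|S|\le N$ and $\|e\cdot\Pi_\ell S\|_p\le Cp2^\ell$. This gives $\|\Theta_1\|_p\le Cp2^\ell/\tau_\ell$.

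By the choice of $\beta$ the series converges in $L^p$, and

$$\|e\cdot V_t\|_p\le Cp^2\sum_\ell t^{-1/2}(t+4^{-\ell})^{-1/2},\qquad \int_0^1\|e\cdot V_t\|_p\,dt\le CL^4.$$

*The coupling.* The laws of $S_t$ are weakly continuous and solve the continuity equation with velocity $v_t(x)=\mathbf E[V_t\mid S_t=x]$. Also $\int_0^1\mathbf E|v_t(S_t)|^{3/2}dt<\infty$. Under these conditions the superposition principle (Ambrosio *et al.* 2008, Theorem 8.2.1) provides a random integral curve of $v_t$ whose marginals are these laws.

By the inequalities of Minkowski and Jensen, the endpoints of this curve satisfy the bound in (3). They are distributed as $S+\beta G$ and $Z+\beta G$. Removing the added Gaussians costs $C\beta\sqrt p\le CL$, which proves (3).

Now write $Z=\sqrt{g_N}Z_0$, with the same $Z_0$ for both modes, and draw the weights from their conditional laws given the sums. Then $\|e\cdot\sum(w_i-w_i')a_i\|_p\le CL^4$.

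*Boxes.* Replace the coordinates by ranks. Each point lies in at most $(CL)^d$ products of dyadic intervals, and each box is a disjoint union of at most $(CL)^d$ of them. Let $a_i$ list the pairs $1_{Q'}(X_i)\,(1,Y_i)$ over all dyadic products $Q'$, centered and divided by a power of $L$. Centering has no effect because $\sum w_i=\sum w_i'$.

Each difference in the lemma therefore has $L^p$ norm at most $L^C$. There are at most $N^{2d}$ nonempty boxes to consider, and Markov's inequality with $p=CL$ finishes the proof. ∎

The couplings of $w$ and $w'$ form a fixed polytope. Taking its first vertex that maximizes the probability in Lemma 6 makes the choice measurable in the data. Each weight vector by itself remains independent of the data.

### A3. Margins of Greedy Cuts

Give each node an address by labeling the children $A$ and $R\setminus A$ as high and low, and attach the offered coordinates to these addresses. In this section we condition on the predictors, the weights and the offered coordinates. We discard observations of weight zero; the other weights are at least $c$.

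Write $\langle u,v\rangle=\sum w_iu_iv_i$, with norm $\|\cdot\|$. Then $s_A=\langle h_A,Y\rangle$ for the unit vector

$$h_A=n_A^{-1/2}\Big(1_A-\frac{w(A)}{w(R)}1_R\Big).$$

For a second cut $B$ of $R$, put $\Delta_B=w(A\triangle B)$ and $\rho_B=\|h_A-h_B\|$. We have $|n_A-n_B|\le\Delta_B$ and

$$\tfrac14\min\big(1,\sqrt{\Delta_B/n_A}\big)\le\rho_B\le2\sqrt{\Delta_B/n_A}. \tag{6}$$

The upper bound holds because the centered indicators are within distance $\sqrt{\Delta_B}$. For the lower bound, complement both cuts if necessary so that $w(A)\le w(R)/2$. Then $h_A\ge1/(2\sqrt{n_A})$ on $A$. If the positive value of $h_B$ is at least $1/(4\sqrt{n_A})$, then $|h_A-h_B|\ge1/(4\sqrt{n_A})$ on $A\triangle B$. Otherwise this inequality holds on $A$, and $w(A)\ge n_A$.

Define the *margin* of a node with best cut $A$ as

$$m=\min\Big\{\,\big|s_A-\sqrt{\lambda N}\big|,\ \min_{B:\,\rho_B>0}\frac{s_A-s_B}{\rho_B}\Big\}.$$

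A node without cuts has infinite margin. Almost surely all margins are positive.

**Lemma 7:** *For $1\le D\le L$ and $\epsilon\ge1/N$, the probability that some node of depth less than $D$ has margin below $\epsilon$ is at most $C^DL\sqrt\epsilon$.*

*Proof. A direction that favors a given cut.* For a cut $A$ of $R$ we construct a vector $u$ with

$$\langle u,h_A\rangle\ge1,\qquad \langle u,h_A-h_B\rangle\ge\rho_B\ \text{ for all cuts } B,\qquad \sum u_i^2\le CL, \tag{7}$$

$$|\langle u,f\rangle|\le C\|f\|\quad\text{whenever } f \text{ takes at most four nonzero values.} \tag{8}$$

For $X_i\in R$ let $\tau_i=\min\{\Delta_B:X_i\in A\triangle B\}$. The cuts form at most $2d$ chains under inclusion. Along a chain the sets $B\setminus A$ are nested, and so are the sets $A\setminus B$. Hence $w\{\tau\le t\}\le4dt$.

Where $\tau_i\le n_A/2$, put $v_i=\tau_i^{-1/2}$ on $A$ and $v_i=-\tau_i^{-1/2}$ on $R\setminus A$. Put $v_i=0$ elsewhere. Integrating the bound on $w\{\tau\le t\}$ gives

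$$\sum_{i\in E}w_i|v_i|\le C\sqrt{w(E)}\ \text{ for all } E,\qquad \sum w_i|v_i|\le C\sqrt{n_A},\qquad \|v\|^2\le CL.$$

The first inequality implies (8) for $v$.

If $\Delta_B\le n_A/2$, then $h_A-h_B$ differs from $n_A^{-1/2}(1_A-1_B)$ by at most $C\Delta_Bn_A^{-3/2}$ at each point. Also $\tau_i\le\Delta_B$ on $A\triangle B$. Using (6),

$$\langle v,h_A-h_B\rangle\ge\sqrt{\Delta_B/n_A}-C\Delta_B/n_A\ge\rho_B/2-C\rho_B^2.$$

If $\Delta_B>n_A/2$, then $\rho_B\ge c$, and the final bound follows from (8) after enlarging $C$. Since $\langle h_A,h_A-h_B\rangle=\rho_B^2/2$, the vector $u=2v+C'h_A$ satisfies (7) and (8) for a large constant $C'$.

*Translation.* Fix an address of depth $j$. A *history* lists the cuts made at its ancestors and the best cut at the node itself, as subsets of the resample. There are at most $(2dN)^{j+1}$ histories. Each determines a vector $u$, built from its last cut.

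By (1),
$$1=\mathbf E\,e^{\psi(Y)-\psi(Y+t)}\ge\mathbf E\,e^{-t\psi'(Y)-Kt^2/2},$$
so the variables $\psi'_{X_i}(Y_i)$ are independent and sub-Gaussian. Outside an event of probability $1/N$, we thus have $\sum u_i\psi'_{X_i}(Y_i)\le CL^{3/2}$ for all histories. Call such a response vector $y$ *typical*. By (1), for $0\le t\le L^{-2}$ the joint density at $y+tu$ is at least $c$ times the density at $y$.

Let $E$ be a set of typical response vectors with a given history and with $m<\epsilon$ at its last node. By (7), each line $t\mapsto y+tu$ spends time at most $3\epsilon$ in $E$. For $t_0\le L^{-2}$, Fubini's theorem gives

$$\Pr(E)\le\frac C{t_0}\int_0^{t_0}\Pr(E+tu)\,dt\le\frac{C\epsilon}{t_0}\Pr\big(E+[0,t_0]u\big). \tag{9}$$

*Induction along the path.* Let $q_j(\epsilon)$ be the probability that the node is reached and that it or an ancestor has margin below $\epsilon$. Put $q_{-1}=0$. Let $m^*$ be the smallest margin of the ancestors, with $m^*=\infty$ at the root.

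Translation along $u$ preserves the best cut at the node, by (7). It changes each quantity in the ancestors' margins at rate at most $C$, by (8). So if $s\le m^*<2s$ and $t_0=cs$, the translates have the same history and satisfy $m^*<3s$. Translates belonging to different histories are therefore disjoint.

Sum (9) over histories and over $s=\epsilon,2\epsilon,4\epsilon,\dots$ up to $L^{-2}$. Where $m^*\ge L^{-2}$, use $t_0=cL^{-2}$. We obtain

$$q_j(\epsilon)\le q_{j-1}(\epsilon)+C\sum_{k\ge0}2^{-k}q_{j-1}(3\cdot2^k\epsilon)+CL^2\epsilon+\frac1N.$$

We may assume $L\sqrt\epsilon\le1$. Since $\sum2^{-k/2}$ converges, induction gives $q_j(\epsilon)\le C^{j+1}L\sqrt\epsilon$ for all $\epsilon\ge1/N$. There are fewer than $2^D$ addresses. ∎

### A4. Difference Between Coupled Trees

Couple the weights by Lemma 6, and offer both trees the same coordinates at each address. Let $N^{-1/20}\le\epsilon\le1$. With probability at least $1-C^DL\sqrt\epsilon$, the following hold for some $\kappa=L^C$:

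- All $|Y_i|\le CL$, and the error in Lemma 6 is at most $\kappa$.
- For all boxes, $w(Q)\le2\nu(Q)+\kappa$ and $\nu(Q)\le2w(Q)+\kappa$, by Lemma 5.
- All margins of the $w$-tree are at least $\epsilon$, by Lemma 7.

We work on this event. Since $|s_A|\le CL\sqrt{n_A}$, every cut made by either tree has size at least $n_0=c\sqrt N/L^2$.

**Lemma 8:** *Let $R,R'$ be corresponding nodes with $w(R\triangle R')\le r$, where $\kappa\le r\le N^{1/8}$. Then both are split or neither is. Corresponding children differ in $w$-weight by at most*
$$r+(CLr/\epsilon)^2.$$
*Under the density assumption of Proposition 1, they differ by at most*
$$r+(CL\kappa/\epsilon)^2.$$

*Proof.* Describe a cut by $z=(p_1,q_1,p_2,q_2)$, where $p_1,p_2$ are the weights of its two sides and $Lq_1,Lq_2$ are the weighted response sums. Its score is $L\Psi(z)$, with

$$\Psi(z)=\sqrt{\frac{p_1p_2}{p_1+p_2}}\Big(\frac{q_1}{p_1}-\frac{q_2}{p_2}\Big).$$

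Within distance $n_A/2$ of the vector of a cut $A$, the first and second derivatives of $\Psi$ are $O(n_A^{-1/2})$ and $O(n_A^{-3/2})$.

A half-space has one vector for $(w,R)$ and one for $(w',R')$, and these differ by $O(r)$. If its size $n$ is at least $n_0$ in either tree, its two scores therefore differ by at most $CLr/\sqrt n=o(\epsilon)$. As the best score of the $w$-tree is at distance at least $\epsilon$ from $\sqrt{\lambda N}$, the two stopping decisions agree.

Suppose the trees choose half-spaces $H$ and $H'$. Put $A=R\cap H$ and $B=R\cap H'$. Optimality of $H'$ in the second tree gives

$$\epsilon\rho_B\le s_A-s_B\le CLr\,(n_A^{-1/2}+n_B^{-1/2})=o(\epsilon).$$

By (6), $\Delta_B=o(n_A)$, so $n_B\ge n_A/2$. Using (6) again,

$$\Delta_B\le(CLr/\epsilon)^2.$$

Corresponding children differ by at most $r+\Delta_B$, which proves the first bound. Note also that $r\Delta_B\le CL^2N^{0.475}=o(n_0)$.

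Now assume the density bounds. For unions of boundedly many boxes, weight and $N$ times volume are comparable up to an additive $C\kappa$. If $H$ and $H'$ had different coordinates or orientations, $A\triangle B$ would have volume at least $\min(\mathrm{vol}\,A,\mathrm{vol}(R\setminus A))\ge cn_0/N$. This is impossible, so $I=H\triangle H'$ is a slab.

Both faces of $I$ pass through both $R$ and $R'$. Since boxes have constant cross-sections,

$$\mathrm{vol}\big((R\triangle R')\cap I\big)\le\frac{\mathrm{vol}(R\triangle R')}{\mathrm{vol}(R\cap R')}\,\mathrm{vol}(R\cap I)\le\frac{Cr}{n_0}\cdot\frac{\Delta_B+\kappa}N.$$

Hence $w((R\triangle R')\cap I)\le C\kappa$. On passing from $H$ to $H'$, the vector $z$ of the first tree moves by $O(\Delta_B)$, and that of the second tree moves by the same vector up to $O(\kappa)$. The starting points differ by $O(r)$. By the derivative bounds, the two changes of score agree within

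$$CL\big(\kappa\,n_A^{-1/2}+r\Delta_B\,n_A^{-3/2}\big)\le CL\kappa\,n_A^{-1/2}.$$

The change is nonnegative in the second tree, so $\epsilon\rho_B\le s_A-s_B\le CL\kappa\,n_A^{-1/2}$. Now (6) gives $\Delta_B\le(CL\kappa/\epsilon)^2$. ∎

If corresponding leaves differ in weight by at most $r$, with $\kappa\le r\le N^{1/8}$, then $\nu(R\triangle R')\le Cr$. Their predictions differ by at most $CLr/w(R)\le CLr/\nu(R)$. The trees are thus $CLr$-close.

*Proof of Proposition 1.* Take $\epsilon=\delta^2$. The roots coincide, and the errors in Lemma 8 add. They remain below $\kappa+D(CL\kappa/\epsilon)^2\le L^C\delta^{-4}\le N^{1/8}$. ∎

*Proof of Proposition 3.* Take $\epsilon=\exp(-3L^{(1-\theta)/2})$. The errors are bounded by the solution of $r_0=\kappa$, $r_{j+1}=(CLr_j/\epsilon)^2$. Therefore

$$r_D\le(C^2L^2\kappa/\epsilon^2)^{2^D}\le\exp\big(CL^{(1+\theta)/2}\big)\le N^{1/8}.$$

The exceptional probability $C^DL\sqrt\epsilon$ is at most $\exp(-L^{(1-\theta)/2})$. ∎

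### A5. Verification of the Example

We treat either mode. Since $J=O(\log L)$, factors such as $4^J$ are at most $L^C$. Let $\tilde Y$ and $\tilde\mu$ be the response and regression function with $K_0$ subtracted on the seed. Then $|\tilde\mu|\le2$, so Lemma 5 applies to $\tilde Y$ with constants independent of $b$.

*The good event.* For $v$ of level $j<J$ and $1\le2^q\le2N^{0.65}$, consider the strip within distance $2^q/N$ of the line through its midline, inside $R_v$ enlarged by $N^{-0.6}$ on each side.

The only clusters meeting this strip are $U_v^\pm$ and the parent's $U^+$, with the seed in place of the latter at the root. Indeed, descendants and unrelated cells have their clusters in their interiors, which miss the midline. Earlier ancestors' centers can meet $R_v$ only at a corner. Ancestors' $U^-$ clusters and the seed have a non-dyadic coordinate, so they miss the endpoints of the midline. All these separations are at least $L^{-C}$.

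Apply Lemma 5 to each strip, with $n=C(2^q+r_j)$, and to the whole square, with $n=N$. Require also that $\max|Y_i|\le CL$. The failure probability is at most $\eta+o(1)$, where $\eta=C\sum_j2^j/r_j$ can be made arbitrarily small by the choice of $b$.

*The induction.* We show that for every $v$ of level $j\le J$ the tree has a node $\hat R_v$ whose faces are within $N^{-0.6}$ of those of $R_v$. Moreover, for $j\ge1$, it contains either all or none of its parent's two clusters, up to $\nu$-mass $\sqrt{r_{j-1}}$. Call $v$ *on* or *off* accordingly. The root is on if the resample contains a seed observation. Assume the assertion for a node $v$ of level $j<J$.

*Coarse location of the cut.* Consider first the uniform distribution on $R_v$ with regression function $\mu_0$. The term $H_{J-1}H_{J+2}$ has zero marginals there. A cut parallel to the midline, at relative position $t$, has absolute score $\sqrt{N2^{-j}}$ times

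$$\frac{\alpha_j}{\sqrt{t(1-t)}}\sum_{0\le2q<J-j}32^{-q}\,\mathrm{dist}(2^qt,\mathbb Z)\ \le\ \alpha_j\sqrt{\frac{1-2u}{1+2u}}\Big(1+\frac{4u}{15}\Big)\ \le\ \alpha_je^{-u},$$

where $u=|t-1/2|$. We used $2^{-q}\mathrm{dist}(2^qt,\mathbb Z)\le4u(1/2-u)$ for $q\ge1$. Equality holds at $t=1/2$. In the other coordinate the bound is $\alpha_j/4$.

The actual weights and response sums differ from these ideal ones by at most $L^CN^{0.6}$. So the best score is at least $\sqrt NL^{-C}$, the node is split, and the best cut has size at least $NL^{-C}$. For cuts of this size the scores are within $L^CN^{0.1}$ of the ideal ones.

The chosen cut is therefore parallel to the midline and within $N^{-0.35}$ of it. The upper child has the larger mean, and the average $\bar y$ of the two means satisfies $|\bar y-\mu_v|\le N^{-0.35}$.

*Fine location of the cut.* Put the origin on the midline. Holding the two fitted values fixed in the residual sum of squares shows that the chosen threshold $s^*$ minimizes

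$$\Lambda(s)=\sum_{X_i\in\hat R_v,\ X_{ik}\le s}w_i(Y_i-\bar y).$$

Let $\bar\Lambda(s)$ be the $\nu$-integral of $\tilde\mu-\bar y$ over the same set, plus $K_0$ times the weight of the seed observations in it.

On $|s|\le N^{-0.35}$, the function $\bar\Lambda$ decreases until $s_1=-\xi/2$, increases until $\xi/2$, decreases until $s_2=3\xi/2$, and then increases. Its absolute slope with respect to $\nu$-mass is at least $\alpha_j/2$ throughout. Between $s_1$ and $s_2$ this is due to the clusters. Elsewhere it holds because the marginal of $\mu_0-\mu_v$ has the sign of $H_j$ and size at least $14\alpha_j/15$.

If $\hat R_v$ has $\nu$-mass $\omega$ between $s$ and one of $s_1,s_2$, the good event bounds the corresponding increment of $\Lambda-\bar\Lambda$ by

$$C\log^3(\omega+r_j)\,\sqrt{1+\omega}. \tag{10}$$

This is because the smallest strip containing that set has $2^q\le C2^j(1+\omega)$, and $2^j\le r_j$.

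Compare $s^*$ with the local minimum $s_1$ or $s_2$ on its own side of $\xi/2$. Then $\alpha_j\omega/2$ is at most (10). Since $r_j$ grows doubly exponentially, this forces $\omega\le\sqrt{r_j}$ for all $j$, once $b$ is large.

To decide between the two minima, note that

$$\bar\Lambda(s_2)-\bar\Lambda(s_1)=-r_{j-1}/2+(\text{inherited contribution})+O(N^{-0.35}r_j).$$

The error is $o(r_{j-1})$, since $r_j/r_{j-1}\le\sqrt{r_j}\le N^{0.3}$. The inherited contribution comes from the parent's $U^+$ or from the seed. It is at least $0.7r_{j-1}$ if $v$ is on, and at most $2\sqrt{r_{j-1}}$ if $v$ is off. The two minima thus differ by at least $r_{j-1}/6$.

For $\omega\le4r_j$ the bound (10) is smaller than this, because $\sqrt{r_j}=r_{j-1}^{\gamma/2}$ and $\gamma$ stays away from $2$. Hence $s^*$ is within mass $\sqrt{r_j}$ of $s_1$ if $v$ is on, and of $s_2$ if $v$ is off. In particular $|s^*|\le N^{-0.6}$.

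This completes the induction. The upper child has the same state as $v$, and the lower child has the opposite state. Changing the state of the root therefore changes the state of every node.

*The last level.* Let $v$ have level $J$, put $r=N^{0.6}$, and let $\varsigma=\pm1$ be the value of $H_{J-1}$ on $R_v$. On the four quarters of $R_v$, the function $\mu_0-\mu_v$ equals $-\varsigma,\varsigma,-\varsigma,\varsigma$. The ideal criterion has two equal maxima:

- at $t=1/4$, with centered fitted values $(-\varsigma,\varsigma/3)$;
- at $t=3/4$, with centered fitted values $(-\varsigma/3,\varsigma)$.

As before, the node is split within relative distance $o(1)$ of one of them.

Up to $o(r)$, the sums defining a cut consist of the uniform part of $R_v$, the cluster $U_v^-$, and the parent's clusters if $v$ is on. Adding unit mass with centered response $y$ to a side with centered mean $a$ raises the squared score by $2ay-a^2$ to first order, apart from a term common to all cuts. The second order error is $O(L^Cr^2/N)=o(r)$.

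The resulting advantage of the first split over the second is $\frac43\varsigma y$ per unit mass at $t=1/2$, and $\frac89-\frac43\varsigma y$ per unit mass at $t=5/6$. All three clusters have $y=\pm1+o(1)$. The total advantage is therefore

$$\big(-\tfrac23\varsigma+o(1)\big)\,r\quad\text{if } v\text{ is off},\qquad \big(2\varsigma+\tfrac89+o(1)\big)\,r\quad\text{if } v\text{ is on}.$$

These have opposite signs for either value of $\varsigma$.

*Conclusion.* On the good event the tree is within $o(1)$ in $L^1(P)$ of one of two deterministic functions $f_{\rm on}$ and $f_{\rm off}$, according to the state of the root. They use opposite splits in every cell of level $J$, so $|f_{\rm on}-f_{\rm off}|=2/3$ almost everywhere.

Outside an event of probability $O(N^{-2})$, all leaves have weight at least $n_0$, and Lemma 5 bounds their predictions by $3$. On that event the tree is bounded by $\max|Y_i|$, and its contribution to the expectation is $o(1)$.

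A resample contains $(\pi+o_P(1))N$ distinct observations, where

$$\pi_{with}=1-e^{-1/g}\ >\ \pi_{w/o}=\frac1{1+g}.$$

The root is off with probability $e^{-\pi}+o(1)$. Consequently

$$\int\big|\mathbf Ef^{with}-\mathbf Ef^{w/o}\big|\,dP\ \ge\ \tfrac23\big(e^{-\pi_{w/o}}-e^{-\pi_{with}}\big)-10\eta-o(1).$$

For large $b$ the right side is bounded below by a positive constant. This proves Proposition 4. ∎
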